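\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THEO}{Theorem}
\newtheorem{LEMM}{Lemma}
\newtheorem*{REMA}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}
\newcommand{\what}{\widehat{\mathbf{w}}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Wiener Filters under $\ell_\infty$-Norm Error: The Exact Order of the Optimality Gap, and Optimality in Linear Mixing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a signal $\x\in\mathbb{R}^N$ with independent and identically distributed (i.i.d.) entries be observed in Gaussian noise, and let an estimate be judged by its expected $\ell_\infty$-norm error. For Gaussian mixture sources in parallel Gaussian channels, Tan, Baron, and Dai showed that a Wiener filter is optimal up to a factor $1+o(1)$, which leaves an additive gap of $o(\sqrt{\ln N})$. We prove that, when a single component has the largest variance, the gap has exact order $N^{-\gamma}(\ln N)^{(\gamma-1)/2}e^{\kappa\sqrt{\ln N}}$, with explicit $\gamma$ and $\kappa$. When several components share that variance, we compute the limit of the gap, which can be positive. We then extend the optimality theorem to all sources with Gaussian tails and to dense or sparse random linear mixing systems. There the minimum error is asymptotic to $\sqrt{2\ln N/(\sigma_*^{-2}+\lambda)}$, where $\sigma_*^2$ is the tail variance and $\lambda$ is the effective signal-to-noise ratio of the replica formula. It is attained by a Wiener filter applied to a leave-one-out statistic. The average number of nonzeros per row of the matrix is required to grow faster than $\ln N$, and we show that the order $\ln N$ cannot be lowered.
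\end{abstract}

\section{Introduction}
\subsection{Motivation}
When one badly estimated entry can spoil a reconstruction, the natural error metric is the $\ell_\infty$-norm. Tan, Baron, and Dai~\cite{TBD} found that this metric admits a very simple estimator. For a Gaussian mixture in Gaussian noise, the Wiener filter of the widest component is optimal to first order.

Two questions remain. First, the minimum error diverges with the signal length $N$, so first-order optimality does not tell us whether the loss from using the filter is large, bounded, or vanishing. Second, many signals are measured through a random matrix. It is customary to replace such a system by equivalent scalar channels, but this equivalence describes a typical entry. The $\ell_\infty$-norm error is decided by events that have probability about $1/N$ at each entry. We answer both questions.

\subsection{Problem setting}
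The entries of $\x\in\mathbb{R}^N$ are i.i.d.\ with a known law $P$. The source is a {\em Gaussian mixture} if
\begin{equation}
P=\sum_{k=1}^K s_k\,\Nor(\mu_k,\sigma_k^2),\qquad \sigma_1\ge\dots\ge\sigma_K\ge0,\quad\sigma_1>0,
\label{eq:GM}
\end{equation}
with $K\ge2$ distinct components and positive weights. A component of zero variance is an atom, so Bernoulli-Gaussian sources are included. More generally, $P$ has {\em Gaussian tails} with {\em tail variance} $\sigma_*^2\in(0,\infty)$ if
\begin{equation}
\lim_{t\to\infty}\frac{\ln \Pr(x_1>t)}{t^2}=\lim_{t\to\infty}\frac{\ln \Pr(x_1<-t)}{t^2}=-\frac1{2\sigma_*^2}.
\label{eq:tail}
\end{equation}
No density is assumed. The mixture~\eqref{eq:GM} satisfies~\eqref{eq:tail} with $\sigma_*=\sigma_1$.

In {\em parallel Gaussian channels} we observe $\mathbf{r}=\x+\z$. In a {\em linear mixing system} we observe $\Ph\in\mathbb{R}^{M\times N}$ and
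\begin{equation}
\y=\Ph\x+\z,\qquad \Phi_{ji}=b_{ji}\xi_{ji}/\sqrt{\Gamma},\qquad M/N\to\beta\in(0,\infty).
\label{eq:LM}
\end{equation}
In both models the noise entries are $\Nor(0,\sigma_z^2)$ with $\sigma_z>0$. The $b_{ji}$ are Bernoulli with mean $\Gamma/N$, where $1\le\Gamma=\Gamma(N)\le N$. The $\xi_{ji}$ have a fixed sub-Gaussian law with mean $0$ and variance $1$. All the $x_i,z_j,b_{ji},\xi_{ji}$ are independent. Thus $\Gamma$ controls the number of nonzeros per row, and $\Gamma=N$ covers dense Gaussian and random sign matrices.

The {\em minimum mean $\ell_\infty$-norm error} is
\[
R_N=\inf_{\xhat}E\|\x-\xhat\|_\infty ,
\]
where the infimum is over all measurable functions of the observations.

\subsection{Related work}
For a Gaussian source in parallel channels, the optimality of the Wiener filter under non-quadratic metrics goes back to Sherman~\cite{Sherman}. The closest work to ours is~\cite{TBD}, whose Theorems 1 and 2 state that, for Bernoulli-Gaussian and Gaussian mixture sources, the mean error of the Wiener filter divided by $R_N$ tends to $1$. A remark in~\cite{TBD} appeals to decoupling to carry this over to sparse linear mixing systems with $\Gamma\to\infty$ and $\Gamma=o(\sqrt N)$. No proof is given that decoupling applies to the maximum error.

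The decoupling principle comes from the replica analyses in~\cite{Tanaka,GV}, and was studied rigorously for sparse matrices in~\cite{MT,GW}. The replica formula for the mutual information was proved in~\cite{RP,BMDK,BKMMZ}. Leave-one-out arguments, a form of the cavity method, describe finite-dimensional posterior marginals~\cite{SS} and individual entries of message passing iterates~\cite{BHX}. Hu and Lu~\cite{HL} used such arguments to count the rare bit errors of a particular convex detector. To our knowledge, neither the order of the gap in~\cite{TBD} nor the sharp constant in $R_N$ for~\eqref{eq:LM} with a Gaussian mixture source has been determined before.

Our proofs use the replica formula of~\cite{BKMMZ}, the Lindeberg comparison of sparse and dense matrices of Korada and Montanari~\cite{KM}, and the pathwise relation between information and estimation of Venkat and Weissman~\cite{VW}. Our concentration bound for the information density is a higher-moment version of a variance bound in~\cite{RP}.

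\subsection{Contributions}
We strengthen the main theorem of~\cite{TBD} in precision and in scope. Theorem~\ref{thm:gap} gives the limit of the additive gap for every Gaussian mixture, and its exact order when the widest component is unique. Theorem~\ref{thm:mix} proves first-order optimality for all sources with Gaussian tails, both in parallel channels and in linear mixing systems. Theorem~\ref{thm:sparse} shows that the reduction to parallel channels fails for very sparse matrices.

Section~\ref{sec:main} states these results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} lists what remains open.

\section{Main Results}
\label{sec:main}
We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants for large $N$. Constants may depend on the fixed parameters of the model.

We start with a Gaussian mixture in parallel channels. Let $c=\sigma_1^2/(\sigma_1^2+\sigma_z^2)$. The Wiener filter centered at $\mu$ and its gap are
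\[
\xhat_{\mathrm{W},\mu}=c\,\mathbf{r}+(1-c)\mu\one,\qquad \Delta_N(\mu)=E\|\x-\xhat_{\mathrm{W},\mu}\|_\infty-R_N .
\]
In this notation, the theorems of~\cite{TBD} say that $\Delta_N(\mu_1)=o(\sqrt{\ln N})$. Let $\mu_-$ and $\mu_+$ be the smallest and largest means among the components of variance $\sigma_1^2$, and let $\bar\mu=(\mu_-+\mu_+)/2$.

\begin{THEO}
\label{thm:gap}
Consider the source~\eqref{eq:GM} in parallel Gaussian channels.

(a) For every $\mu\in\mathbb{R}$,
\[
R_N=\sqrt{2c\sigma_z^2\ln N}+(1-c)\frac{\mu_+-\mu_-}{2}+o(1),\qquad \Delta_N(\mu)\to(1-c)|\mu-\bar\mu| .
\]

(b) Suppose that $\sigma_1>\sigma_2$. Let $d=\max\{|\mu_k-\mu_1|:\sigma_k=\sigma_2\}$ and $D=\sigma_z^2\sigma_2^2+\sigma_1^2(2\sigma_1^2-\sigma_2^2)$. Then
\begin{equation}
\Delta_N(\mu_1)\asymp N^{-\gamma}(\ln N)^{(\gamma-1)/2}e^{\kappa\sqrt{\ln N}},
\label{eq:rate}
\end{equation}
where
\[
\gamma=\frac{2\sigma_z^2(\sigma_1^2-\sigma_2^2)}{D},\qquad
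\kappa=\frac{2d\,\sigma_1\sigma_z\sqrt{2(\sigma_1^2+\sigma_z^2)}}{D}.
\]
\end{THEO}

Section~\ref{sec:pf1} contains the proof. For a zero-mean Bernoulli-Gaussian source, $\kappa=0$ and $\gamma=\sigma_z^2/\sigma_1^2$. The gap is therefore polynomially small, but it decays slowly when the noise is weak. Part (a) shows that ties matter. If exactly two components have the largest variance, then the Wiener filter of either one loses a positive constant, and centering at $\bar\mu$ removes this loss.

We turn to general sources and to linear mixing. Let $I_P(s)=I(x_1;\sqrt s\,x_1+Z)$, with $Z$ standard Gaussian and independent of $x_1$. The replica potential is
\begin{equation}
\Psi(\tau)=I_P\Big(\frac{\beta}{\sigma_z^2+\tau}\Big)+\frac\beta2\Big[\ln\Big(1+\frac{\tau}{\sigma_z^2}\Big)-\frac{\tau}{\sigma_z^2+\tau}\Big],\qquad\tau\ge0 .
\label{eq:Psi}
\end{equation}
For given $P$ and $\beta$, it has a unique global minimizer $\tau_*$ for all but countably many $\sigma_z^2$ (Section~\ref{sec:pfL3}). Other local minima are allowed. Let $\ph_i$ be the $i$-th column of $\Ph$, and let $p_{-i}$ be the conditional density of $\sum_{l\ne i}x_l\ph_l+\z$ given $\Ph$. Define
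\begin{equation}
\lambda=\frac{\beta}{\sigma_z^2+\tau_*},\qquad q_i=-\frac1\lambda\langle\ph_i,\nabla\ln p_{-i}(\y)\rangle .
\label{eq:q}
\end{equation}
Up to scaling, $q_i$ is the correlation of column $i$ with the residual of the Bayesian fit that omits this column. For parallel channels, put $\lambda=\sigma_z^{-2}$ and $\mathbf{q}=\mathbf{r}$, which is the same formula for $q_i$ with $\Ph$ the identity.

\begin{THEO}
\label{thm:mix}
Let $P$ satisfy~\eqref{eq:tail}. Consider either parallel Gaussian channels, or the system~\eqref{eq:LM} with $\Gamma/\ln N\to\infty$ and a unique global minimizer of~\eqref{eq:Psi}. Let
\[
v=\frac{1}{\sigma_*^{-2}+\lambda},\qquad \xhat_{\mathrm W}=\frac{\sigma_*^2}{\sigma_*^2+\lambda^{-1}}\,\mathbf{q}.
\]
Then
\[
\lim_{N\to\infty}\frac{R_N}{\sqrt{2v\ln N}}=\lim_{N\to\infty}\frac{E\|\x-\xhat_{\mathrm W}\|_\infty}{\sqrt{2v\ln N}}=1 .
\]
Moreover, for every $\epsilon\in(0,1)$,
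\begin{equation}
\sup_{\xhat}\Pr\big(\|\x-\xhat\|_\infty\le(1-\epsilon)\sqrt{2v\ln N}\big)\to0 .
\label{eq:strong}
\end{equation}
\end{THEO}

The proof is in Section~\ref{sec:pf2}. It rests on an exponential moment bound for the leave-one-out statistic, valid when the omitted entry is as large as a multiple of $\sqrt{\ln N}$. This bound controls all the $q_i$ at once. After integration it also shows that the log-likelihood of an entry is nearly quadratic on that scale, which gives the converse.

The last result, proved in Section~\ref{sec:pf3}, explains the condition on $\Gamma$.

\begin{THEO}
\label{thm:sparse}
Let $P$ satisfy~\eqref{eq:tail}, and consider~\eqref{eq:LM} with $\Gamma\le\alpha\ln N$ for large $N$, where $\alpha\beta<1$. Then
\[
\liminf_{N\to\infty}\frac{R_N}{\sqrt{2\ln N}}\ge\sigma_*\sqrt{1-\alpha\beta}.
\]
If $\Gamma=o(\ln N)$, then $R_N=(1+o(1))\sigma_*\sqrt{2\ln N}$, and the estimate $\xhat=\mathbf{0}$ is optimal to first order.
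\end{THEO}

\begin{REMA}
Since $v<\sigma_*^2$, the formula of Theorem~\ref{thm:mix} is false for small $\alpha$. In particular, the conditions $\Gamma\to\infty$ and $\Gamma=o(\sqrt N)$ in the remark of~\cite{TBD} do not make a linear mixing system equivalent to its scalar channels under the $\ell_\infty$-norm.
\end{REMA}

\section{Proofs}
\label{sec:proofs}
Throughout, $L=\ln N$, the length $N$ is large, and $\varphi_v$ is the density of $\Nor(0,v)$. The positive constants $C$ and $c_0$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{sec:pf1}

{\bf Error patterns:} Consider one channel $r=x+z$. Put $v=c\sigma_z^2$ and
\[
e=x-cr-(1-c)\mu_1=(1-c)(x-\mu_1)-cz .
\]
Under component $k$, the variance of $e$ is $v-(1-c)^2(\sigma_1^2-\sigma_k^2)$, and its covariance with $r$ is $(1-c)(\sigma_k^2-\sigma_1^2)$. Given $r$, the error $e$ is Gaussian with variance $c_k\sigma_z^2$ and mean
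\[
m_k(r)=(c_k-c)r+(1-c_k)\mu_k-(1-c)\mu_1,\qquad c_k=\frac{\sigma_k^2}{\sigma_k^2+\sigma_z^2}.
\]
If $\sigma_k>0$, let $g_k$ be the density of component $k$. The joint density of $(e,r)$ under this component is
\begin{equation}
f_k(u,r)=g_k(x)\varphi_{\sigma_z^2}(r-x),\qquad x=u+cr+(1-c)\mu_1 .
\label{eq:fk}
\end{equation}
Under component $1$, the error is $\Nor(0,v)$ and is independent of $r$.

Let $Q(t)=2\int_t^\infty\varphi_v$, and define $t_N$ by $Q(t_N)=1/N$. The Gaussian tail estimate $Q(t)\asymp\varphi_v(t)/t$ gives $t_N=\sqrt{2vL}+o(1)$ and
\begin{equation}
\varphi_v(t_N)\asymp\frac{t_N}N,\qquad N\int_{t_N}^\infty Q\le \frac C{t_N},\qquad NQ(t_N-u)\ge e^{c_0t_Nu}\quad(0\le u\le t_N/2).
\label{eq:mills}
\end{equation}

{\bf Reduction to one channel:} Define
\[
p(t)=\Pr(|e|>t),\qquad p_*(t)=E\Big[\inf_{\delta\in\mathbb{R}}\Pr(|e-\delta|>t\mid r)\Big].
\]
The entries of $\x$ are independent given $\mathbf{r}$. Hence every estimator, entrywise or not, satisfies $\Pr(\|\x-\xhat\|_\infty\le t)\le(1-p_*(t))^N$. It follows that
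\begin{equation}
R_N\ge\int_0^\infty\big[1-(1-p_*)^N\big]dt,\qquad E\|\x-\xhat_{\mathrm W,\mu_1}\|_\infty=\int_0^\infty\big[1-(1-p)^N\big]dt .
\label{eq:red}
\end{equation}

{\bf Part (a):} Suppose that $\bar p:[0,\infty)\to[0,1]$ is nonincreasing and $\bar p(t)\asymp Q(t-b)$ as $t\to\infty$. Then
\begin{equation}
\int_0^\infty\big[1-(1-\bar p)^N\big]dt=t_N+b+o(1).
\label{eq:max}
\end{equation}
Indeed, by~\eqref{eq:mills}, the range $t>t_N+b$ contributes $O(1/t_N)$, while $(1-\bar p(t))^N=o(1/t_N)$ uniformly in $t\le t_N+b-\epsilon$ for each $\epsilon>0$.

Put $b_0=(1-c)(\mu_+-\mu_-)/2$. The error tail of the filter centered at $\mu$ is governed by the components of variance $\sigma_1^2$. It has the above form with $b=b_0+(1-c)|\mu-\bar\mu|$.

The posterior of $x$ contains Gaussians of variance $v$ with means $cr+(1-c)\mu_\pm$ and weights $\pi_\pm(r)>0$. Every real number is at distance at least $b_0$ from one of these means. Thus $p_*(t)\ge\frac12E[\min_\pm\pi_\pm(r)]\,Q(t-b_0)$ for $t\ge b_0$. Comparison with the filter centered at $\bar\mu$ gives $p_*(t)\asymp Q(t-b_0)$. By~\eqref{eq:red} and~\eqref{eq:max}, $R_N=t_N+b_0+o(1)$, and (a) follows.

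{\bf Auxiliary components:} From now on $\sigma_1>\sigma_2$. By relabeling and reflecting, assume that $\mu_2-\mu_1=d$. For $k\ge2$, define the auxiliary component $\Nor(\widetilde\mu_k,\widetilde\sigma_k^2)$ by
\[
\widetilde\sigma_k^2=\frac{\sigma_1^2\sigma_k^2}{2\sigma_1^2-\sigma_k^2},\qquad
\widetilde\mu_k=\mu_1+\frac{2\sigma_1^2(\mu_k-\mu_1)}{2\sigma_1^2-\sigma_k^2}.
\]
An atom is its own auxiliary component. If $\sigma_k>0$, then $g_k/g_1$ is bounded, and $g_k^2/g_1$ is proportional to the auxiliary density. Writing $\widetilde f_k$ for the density of $(e,r)$ under the auxiliary component, we obtain from~\eqref{eq:fk}
\begin{equation}
f_k\le Cf_1,\qquad f_k^2/f_1=C_k\widetilde f_k
\label{eq:aux}
\end{equation}
for some constant $C_k>0$.

Under auxiliary component $2$, the error $e$ has mean $\widetilde m=(1-c)(\widetilde\mu_2-\mu_1)\ge0$ and variance $\widetilde v=(1-c)^2\widetilde\sigma_2^2+c^2\sigma_z^2$. Let $\widetilde Q(t)$ be the corresponding probability that $|e|>t$. For $t\ge1$ we have $\widetilde Q(t)\asymp t^{-1}e^{-(t-\widetilde m)^2/(2\widetilde v)}$, and the other auxiliary components have error tails $O(\widetilde Q(t))$. Substitution gives $v/\widetilde v=1+\gamma$ and $\sqrt{2v}\,\widetilde m/\widetilde v=\kappa$. By~\eqref{eq:mills}, the claim~\eqref{eq:rate} is therefore equivalent to
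\begin{equation}
\Delta_N(\mu_1)\asymp N\widetilde Q(t_N)/t_N .
\label{eq:goal}
\end{equation}

{\bf Upper bound on the gap:} Fix $t\ge1$, $r$, and a shift $\delta$, and put $\theta=\min(|\delta|,1)$. We compare $\Pr(|e-\delta|>t\mid r)$ with $\Pr(|e|>t\mid r)$, after multiplying both by the density of $r$. The shift increases the contribution of component $1$ by
\[
2s_1f_1(t,r)\int_0^{|\delta|}e^{-u^2/(2v)}\sinh(tu/v)\,du\ge c_0\,t\,\theta^2f_1(t,r).
\]
For $k\ge2$ with $\sigma_k>0$, put $F_k(r)=\sup_{|u|\ge t}f_k(u,r)$. The contribution of component $k$ decreases by at most $C\theta F_k(r)$. To see this, note that $\{u:|u|>t,\ |u-\delta|\le t\}$ has length at most $|\delta|$. Also $\int_{|u|>t}f_k(u,r)du\le CF_k(r)$, because $f_k(\cdot,r)$ is a multiple of a Gaussian density of fixed variance.

We maximize over $\theta$, and then use~\eqref{eq:aux} together with $f_1(t,r)\ge f_1(u,r)$ for $|u|\ge t$. The net decrease over all components of positive variance is at most
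\[
C\sum_{k\ge2:\,\sigma_k>0}\frac{F_k(r)^2}{tf_1(t,r)}\le\frac Ct\sum_{k\ge2:\,\sigma_k>0}\ \sup_{|u|\ge t}\widetilde f_k(u,r).
\]
Since $\widetilde f_k$ is a nondegenerate bivariate Gaussian density,
\[
\int\sup_{|u|\ge t}\widetilde f_k(u,r)\,dr\le\iint_{|u|\ge t}|\partial_u\widetilde f_k|\le C\iint_{|u|\ge t}(1+|u|+|r|)\widetilde f_k\le Ct\widetilde Q(t).
\]
The atoms can save no more than their whole contribution to $p(t)$, which is $O(\widetilde Q(t))$. Hence $p(t)-p_*(t)\le C\widetilde Q(t)$ for $t\ge1$. Component $1$ alone gives $p_*\ge s_1Q$. By~\eqref{eq:red} and the mean value theorem,
\[
\Delta_N(\mu_1)\le t_Ne^{-s_1NQ(t_N/2)}+CN\int_{t_N/2}^\infty\widetilde Q(t)e^{-s_1(N-1)Q(t)}dt .
\]
The first term decays faster than any power of $N$. The integral over $t\ge t_N$ is $O(\widetilde Q(t_N)/t_N)$. For $0\le u\le t_N/2$ we have $\widetilde Q(t_N-u)\le\widetilde Q(t_N)e^{Ct_Nu}$. By~\eqref{eq:mills}, the rest of the integral is at most
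\[
\widetilde Q(t_N)\int_0^\infty\exp\big(Ct_Nu-\tfrac{s_1}2e^{c_0t_Nu}\big)du=O\big(\widetilde Q(t_N)/t_N\big).
\]
This proves the upper bound in~\eqref{eq:goal}.

{\bf Lower bound on the gap:} Write $t=t_N$. Put $W(u)=(1-p(u))^{N-1}$ for $u\ge0$, and extend $W$ to an odd nondecreasing function. Since $s_1Q\le p\le CQ$, we have $W(t)\ge c_0$, and $W(u)\le e^{-s_1(N-1)Q(u)}$ for $u\ge0$.

We add a correction $\theta(r_i)\in[0,1/t]$ to each entry of the Wiener filter. Let $p_\theta(u)=\Pr(|e-\theta(r)|>u)$. Convexity of $a\mapsto a^N$, and then of the even function $\psi(u)=\int_0^uW$, gives
\begin{equation}
\frac{\Delta_N(\mu_1)}N\ge\int_0^\infty(p-p_\theta)W\,du=E[\psi(e)-\psi(e-\theta(r))]\ge E[\theta(r)W(e-\theta(r))].
\label{eq:pert}
\end{equation}
For component $1$ and a number $\theta\in[0,1/t]$, we have
\begin{align}
-\int W(u-\theta)\varphi_v(u)\,du&=\int_0^\infty W(u)[\varphi_v(u-\theta)-\varphi_v(u+\theta)]\,du\nonumber\\
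&\le C\theta\int_0^\infty W(u)\,u\,\varphi_v(u)e^{u/(vt)}du\le C\theta\varphi_v(t).
\label{eq:cost}
\end{align}
The last step uses $W\le1$ for $u>t$. For $u\le t$ it uses $\int_0^\infty e^{-s_1(N-1)Q}\varphi_v\,du\le C/N$ and~\eqref{eq:mills}.

The correction will be supported on an interval $J$ with $\sup J\to-\infty$. As $c_k<c$, we then have $m_k(r)\ge1$ on $J$ for all $k\ge2$. By symmetry of the Gaussian law, each of these components makes a nonnegative contribution to the right side of~\eqref{eq:pert}. We keep only components $1$ and $2$.

{\em Case 1: $\sigma_2>0$.} Let $J$ be the unit interval centered at the conditional mean of $r$ given $e=t$ under $\widetilde f_2$. The covariance of $e$ and $r$ under $\widetilde f_2$ is negative, so the center tends to $-\infty$ linearly in $t$. Also $\int_J\widetilde f_2(t,r)dr\asymp t\widetilde Q(t)$. Set
\[
\theta(r)=\frac{\eta f_2(t,r)}{tf_1(t,r)}\one_{\{r\in J\}},
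\]
which is at most $1/t$ for a small constant $\eta>0$, by~\eqref{eq:aux}. For $r\in J$ and $\theta=\theta(r)$,
\[
\int W(u-\theta)f_2(u,r)\,du=\int_0^\infty W(u)[f_2(\theta+u,r)-f_2(\theta-u,r)]\,du\ge c_0\frac{f_2(t,r)}t .
\]
Indeed, the integrand in the middle is nonnegative. For $t\le u\le t+1/t$, the bounds $1\le m_2(r)\le Ct$ give $f_2(\theta-u,r)\le\frac12f_2(\theta+u,r)$ and $f_2(\theta+u,r)\ge c_0f_2(t,r)$. These constants do not depend on $\eta$. Together with~\eqref{eq:cost}, this bounds the right side of~\eqref{eq:pert} from below by
\[
\frac{\eta(c_0-C\eta)}{t^2}\int_J\frac{f_2(t,r)^2}{f_1(t,r)}dr .
\]
For small $\eta$, this is positive and of order $\widetilde Q(t)/t$, by~\eqref{eq:aux}.

{\em Case 2: $\sigma_2=0$.} Now $e=m_2(r)$ under component $2$. Let $J=\{r:t+1/t\le m_2(r)\le t+2/t\}$ and $\theta(r)=\one_{\{r\in J\}}/t$. Under component $2$, the interval $J$ has probability $\omega\asymp\widetilde Q(t)$, so this component contributes at least $c_0\omega/t$. By~\eqref{eq:cost} and~\eqref{eq:fk}, component $1$ subtracts at most
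\[
\frac C{t^2}\int_Jf_1(t,r)dr\le\frac C{t^2}\int_Jf_1(m_2(r),r)dr=\frac{C}{t^2}\,g_1(\mu_2)\,\omega .
\]
In both cases~\eqref{eq:pert} gives the lower bound in~\eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mix}}
\label{sec:pf2}
Dividing the signal and the channel outputs by $\sigma_z$, we assume that $\sigma_z=1$, here and in the proofs of the lemmas.

{\bf Reduced systems:} A {\em reduced system} $\y^0=\Ph^0\x^0+\z$ keeps a deterministic set of $n=n(N)$ columns and the corresponding signal entries, where $n/N\to1$. Let $p^0$ be the conditional density of $\y^0$ given $\Ph^0$. For an omitted column $\ph$, define
\[
\h(\cdot)=-\nabla\ln p^0(\cdot),\qquad T(a)=\langle\ph,\h(\y^0+a\ph)\rangle .
\]

\begin{LEMM}
\label{lem:mgf}
Fix $A>0$. There are events $\G_a$, determined by $a$, $\ph$, and the reduced system, such that, uniformly in $|a|,|\theta|\le A\sqrt L$,
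\begin{equation}
\Pr(\G_a^c)=O(N^{-4}),\qquad E\big[e^{\theta(T(a)-\lambda a)}\one_{\G_a}\big]\le e^{\lambda\theta^2/2+o(L)}.
\label{eq:mgf}
\end{equation}
Moreover, $E[T(a)^2]\le C(N+a^2)$ for all real $a$.
\end{LEMM}

In parallel channels the lemma is immediate, since $\lambda=1$ and $T(a)-a$ is standard Gaussian. For linear mixing systems it is proved in Section~\ref{sec:pfL1}. The rest of this subsection applies to both models.

{\bf Error of the Wiener filter:} Put $c=\lambda v$, so that $\xhat_{\mathrm W}=c\,\mathbf q$ and $(1-c)^2\sigma_*^2+c^2/\lambda=v$. Apply Lemma~\ref{lem:mgf}, with $A$ large, to the reduced system that omits only column $i$. Then $q_i=T(x_i)/\lambda$, and
\[
e_i:=x_i-cq_i=(1-c)x_i-\frac c\lambda\big(T(x_i)-\lambda x_i\big).
\]
The entry $x_i$ is independent of $\ph_i$ and the reduced system. Let $\mathcal{E}_i=\{|x_i|\le3\sigma_*\sqrt L\}\cap\G_{x_i}$. By~\eqref{eq:tail} and the lemma, $\Pr(\mathcal{E}_i^c)=O(N^{-4})$ and $E[e_i^2]=O(N)$. The Cauchy--Schwarz inequality gives $\sum_iE[|e_i|\one_{\mathcal{E}_i^c}]=O(N^{-1/2})$.

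Integrating~\eqref{eq:tail} gives $\ln Ee^{\theta x_i}\le\sigma_*^2\theta^2/2+o(L)$ for $\theta=O(\sqrt L)$. Take $\theta=\sqrt{2L/v}$, condition on $x_i$, and use~\eqref{eq:mgf}. This yields $E[e^{\pm\theta e_i}\one_{\mathcal{E}_i}]\le e^{v\theta^2/2+o(L)}=e^{L+o(L)}$. By Jensen's inequality,
\[
E\max_i|e_i|\one_{\mathcal{E}_i}\le\frac1\theta\ln\big(1+2Ne^{L+o(L)}\big)=(1+o(1))\sqrt{2vL}.
\]
Hence $E\|\x-\xhat_{\mathrm W}\|_\infty\le(1+o(1))\sqrt{2vL}$. It remains to prove~\eqref{eq:strong}, which implies the matching lower bound on $R_N$.

{\bf The likelihood of one entry:} We first show that
\begin{equation}
\sup_{|a|\le A\sqrt L}E|T(a)-\lambda a|=o(\sqrt L).
\label{eq:L1}
\end{equation}
Jensen's inequality and~\eqref{eq:mgf} with $\theta=\pm\eta\sqrt L$ bound the expectation on $\G_a$ by $(\lambda\eta/2+o(1))\sqrt L$, for every small $\eta>0$. The expectation on $\G_a^c$ is $O(N^{-3/2})$. This proves~\eqref{eq:L1}.

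Let $k=\lfloor N/L\rfloor$. Let $\mathcal{H}_i$ be the $\sigma$-field generated by the observations and $x_1,\dots,x_i$. For $i\le k$, consider the reduced system with columns $i+1,\dots,N$, and take $\ph=\ph_i$. The estimate~\eqref{eq:L1} holds along every sequence $i=i(N)\le k$, and so it holds uniformly in $i\le k$. Define
\[
\ell_i(b)=\ln\frac{p^0(\y^0+b\ph_i)}{p^0(\y^0)}=-\int_0^bT(a)\,da .
\]
Integrating~\eqref{eq:L1}, we obtain
\begin{equation}
E\sup_{|b|\le A\sqrt L}\big|\ell_i(b)+\lambda b^2/2\big|=o(L).
\label{eq:quad}
\end{equation}
By Bayes' rule, the law of $x_i$ given $\mathcal{H}_{i-1}$ is
\[
Z_i^{-1}e^{\ell_i(x_i-a)}P(da),\qquad Z_i=\int e^{\ell_i(x_i-a)}P(da).
\]
Here $E[Z_i]=1$, because $\y^0$ has density $p^0$ given $(\Ph,x_i)$.

{\bf Posterior tails:} Put $t=(1-\epsilon)\sqrt{2vL}$, $t'=(1-\epsilon/2)\sqrt{2vL}$, and $A=\sqrt{2v}+1$. By~\eqref{eq:tail}, each of the intervals $(t,t']$ and $[-t',-t)$ has $P$-measure at least $e^{-t'^2/(2\sigma_*^2)}$. With probability $1-o(1)$, we have $|x_i|\le L^{1/4}$ and $Z_i\le L$, and the supremum in~\eqref{eq:quad} is $o(L)$. In that case each interval has posterior probability at least
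\[
\exp\big(-(\sigma_*^{-2}+\lambda)t'^2/2-o(L)\big)=N^{-(1-\epsilon/2)^2-o(1)}\ge\pi_N:=N^{-1+\epsilon/2}.
\]
Let $\mathcal{D}_i\in\mathcal{H}_{i-1}$ be the event that $\Pr(x_i>t\mid\mathcal{H}_{i-1})$ and $\Pr(x_i<-t\mid\mathcal{H}_{i-1})$ are both at least $\pi_N$. We have shown that $\max_{i\le k}\Pr(\mathcal{D}_i^c)\to0$.

{\bf Optimality of the Wiener filter:} Let $\xhat$ be any estimator, and let $\mathcal{A}_i=\{|x_i-\widehat x_i|\le t\}\in\mathcal{H}_i$. Depending on the sign of $\widehat x_i$, this event excludes either $x_i>t$ or $x_i<-t$. Thus $\Pr(\mathcal{A}_i\mid\mathcal{H}_{i-1})\le e^{-\pi_N}$ on $\mathcal{D}_i$, and successive conditioning gives
\[
E\prod_{i\le k}\one_{\mathcal{A}_i}\exp(\pi_N\one_{\mathcal{D}_i})\le1 .
\]
We split according to whether at least $k/2$ of the $\mathcal{D}_i$ occur. By Markov's inequality,
\[
\Pr(\|\x-\xhat\|_\infty\le t)\le e^{-k\pi_N/2}+2\max_{i\le k}\Pr(\mathcal{D}_i^c)\to0 .
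\]
The bound does not depend on $\xhat$, which proves~\eqref{eq:strong}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{sec:pf3}
The columns are independent, and each vanishes with probability at least $(1-\Gamma/N)^M\ge N^{-\alpha\beta-o(1)}$. With probability tending to $1$, there are therefore at least $N^{1-\alpha\beta-o(1)}$ zero columns. Given the observations, the corresponding entries of $\x$ are i.i.d.\ with law $P$.

Fix $\epsilon\in(0,1)$ and let $t=(1-\epsilon)\sigma_*\sqrt{2(1-\alpha\beta)L}$. Conditionally on the observations, any estimate misses these entries by more than $t$ independently, each with probability at least
\[
\min\{\Pr(x_1>t),\Pr(x_1<-t)\}=N^{-(1-\epsilon)^2(1-\alpha\beta)+o(1)} .
\]
Some entry is thus missed with probability tending to $1$, uniformly over estimators. Letting $\epsilon\to0$ proves the first claim. For the second, let $\alpha\to0$, and note that~\eqref{eq:tail} and a union bound give $E\|\x\|_\infty\le(1+o(1))\sigma_*\sqrt{2L}$. \hfill$\square$

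\subsection{Proof of Lemma~\ref{lem:mgf}}
\label{sec:pfL1}
In the remaining subsections we drop the superscript $0$. Thus $\y=\w+\z$ is the reduced system, with $\w=\Ph\x$, and $\ph$ is an independent column. Since $E|\Phi_{ji}|^p\le C_p/N$ for $p\ge2$, Rosenthal's inequality shows that $w_j$ and $\|\ph\|$ are bounded in every $L^p$, uniformly in $N$. Hence so is $\|\w\|^2/N$.

We write $X_N\preceq a$ if $\Pr(X_N>a+\epsilon)=O(N^{-p})$ for all $\epsilon,p>0$. We define $X_N\succeq a$ in the same way, and write $X_N\simeq a$ if both hold. Note that $\h(\y)=E[\z\mid\y,\Ph]$. We abbreviate this vector to $\h$.

\begin{LEMM}
\label{lem:res}
We have $\|\h\|^2/N\simeq\lambda$ and $\langle\h,\z\rangle/N\simeq\lambda$.
\end{LEMM}
The proof is deferred to Section~\ref{sec:pfL2}.

{\bf Second moment:} The vector $\h(\bu)$ is the average of $\bu-\Ph\x'$ over $\x'\sim P^{\otimes n}$, with weights proportional to $e^{-\|\bu-\Ph\x'\|^2/2}$. These weights decrease with $\|\bu-\Ph\x'\|$, so the weighted mean of this norm is at most its unweighted mean. Therefore $\|\h(\bu)\|\le\|\bu\|+E[\|\w\|\mid\Ph]$, which gives $E[T(a)^2]\le C(N+a^2)$.

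{\bf Typical set:} Let $\G$ be the set of triples $(\x,\Ph,\z)$ for which
\[
\Big|\frac{\|\h\|^2}N-\lambda\Big|+\Big|\frac{\langle\h,\z\rangle}N-\lambda\Big|+\frac{|\|\z\|^2-M|}N\le\epsilon_N,\qquad
\sum_{j=1}^M\big(e^{z_j^2/40}+e^{h_j^2/40}\big)\le4M .
\]
If $\epsilon_N\to0$ slowly enough, then the first condition fails with probability $O(N^{-8})$, by Lemma~\ref{lem:res}. For the second, let $S=M^{-1}\sum_je^{z_j^2/40}$. Its i.i.d.\ terms have mean $\sqrt{20/19}<2$ and a finite $16$th moment, so $E|S-ES|^{16}=O(N^{-8})$. The same bound holds for $E[S\mid\y,\Ph]$, which dominates $M^{-1}\sum_je^{h_j^2/40}$ by Jensen's inequality. Hence $\Pr(\G^c)=O(N^{-8})$.

{\bf Change of measure:} Let $\G_a=\{(\x,\Ph,\z+a\ph)\in\G\}$. For every measurable $F\ge0$, a Gaussian shift gives
\begin{equation}
E\,F(\x,\Ph,\z+a\ph,\ph)=E\big[F(\x,\Ph,\z,\ph)e^{a\langle\ph,\z\rangle-a^2\|\ph\|^2/2}\big].
\label{eq:shift}
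\end{equation}
Let $\Lambda(\z)$ be the average of the exponential factor over $\ph$. With primes denoting independent copies,
\[
E[\Lambda^2]=Ee^{a^2\langle\ph,\ph'\rangle}=\Big[1+\frac{\Gamma^2}{N^2}\big(Ee^{a^2\xi\xi'/\Gamma}-1\big)\Big]^M\le\Big(1+\frac{Ca^4}{N^2}\Big)^M\le2 .
\]
Here we used that $a^2/\Gamma\to0$ and that $\xi\xi'$ is centered and sub-exponential. By the Cauchy--Schwarz inequality, $\Pr(\G_a^c)=E[\one_{\G^c}\Lambda]=O(N^{-4})$.

{\bf Exponential moment:} Put $\bu=\theta\h+a\z$, which is independent of $\ph$. By~\eqref{eq:shift},
\begin{equation}
E\big[e^{\theta T(a)}\one_{\G_a}\big]=E\Big[\one_\G\prod_{j=1}^ME_{\phi_j}e^{u_j\phi_j-a^2\phi_j^2/2}\Big].
\label{eq:prod}
\end{equation}
For real $\bar u$ and $|\bar a|\le1$, let $X=\bar u\xi-\bar a^2\xi^2/2$. We have $e^X\le1+X+X^2/2+X_+^3e^{X_+}$ and $X_+\le|\bar u\xi|$. Since $\xi$ is sub-Gaussian with mean $0$ and variance $1$,
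\[
Ee^X\le1+\frac{\bar u^2-\bar a^2}2+C(|\bar u|^3+|\bar a|^3)e^{C\bar u^2}.
\]
With $\bar u=u_j/\sqrt\Gamma$ and $\bar a=a/\sqrt\Gamma$, the $j$-th factor in~\eqref{eq:prod} equals $1+(\Gamma/N)(Ee^X-1)$. The logarithm of the product is therefore at most
\[
\frac{\|\bu\|^2-Ma^2}{2N}+\frac{C}{N\sqrt\Gamma}\sum_{j=1}^M(|u_j|^3+|a|^3)e^{Cu_j^2/\Gamma}.
\]
On $\G$, the first term equals $\lambda\theta^2/2+\lambda\theta a+O(\epsilon_NL)$. Since $u_j^2\le2A^2L(h_j^2+z_j^2)$ and $L/\Gamma\to0$, the $j$-th summand is at most
\[
CL^{3/2}e^{(h_j^2+z_j^2)/80}\le CL^{3/2}\big(e^{h_j^2/40}+e^{z_j^2/40}\big).
\]
The second term is thus $O(L^{3/2}/\sqrt\Gamma)=o(L)$ on $\G$, and~\eqref{eq:mgf} follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:res}}
\label{sec:pfL2}
If $X_N$ is bounded in $L^2$ and $X_N\preceq a$, then $E(X_N-a-\epsilon)_+=O(N^{-p})$ for all $\epsilon,p>0$, by the Cauchy--Schwarz inequality. By Markov's inequality, any conditional expectation of $X_N$ is then also $\preceq a$. The same applies to $\succeq$.

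Let $\mathbf{Y}_t=t\w+\B_t$, where $\B$ is an independent standard Brownian motion in $\mathbb{R}^M$ with $\B_1=\z$. Let $\mathcal{F}_t$ be generated by $\Ph$ and the path of $\mathbf{Y}$ up to time $t$, and put $\what_t=E[\w\mid\mathcal{F}_t]$. The information density of this path, given $\Ph$, is
\[
\imath_t=\langle\w,\mathbf{Y}_t\rangle-\frac t2\|\w\|^2-\ln\int e^{\langle\Ph\x',\mathbf{Y}_t\rangle-t\|\Ph\x'\|^2/2}P^{\otimes n}(d\x').
\]
The endpoint $\mathbf{Y}_t$ is a sufficient statistic given $\Ph$. In particular, $\h=\y-\what_1$.

\begin{LEMM}
\label{lem:info}
There is a concave function $\I$ with $\imath_t/N\simeq\I(t)$ for every $t>0$. It is differentiable at $1$, and $2\I'(1)=m:=\beta-\lambda$.
\end{LEMM}
We prove this in Section~\ref{sec:pfL3}, and now use it to show that $\|\w-\what_1\|^2/N\simeq m$. Fix $\eta\in(0,1)$.

We need an elementary bound. If $U$ has conditional density $f$ given a $\sigma$-field, and $g$ is any probability density measurable with respect to that $\sigma$-field, then $E[g(U)/f(U)]\le1$. Hence
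\begin{equation}
\Pr\big(\ln g(U)-\ln f(U)>s\big)\le e^{-s}.
\label{eq:LR}
\end{equation}

{\bf Lower bound on the squared error:} Let $f$ be the density of $U=\mathbf{Y}_{1+\eta}-\mathbf{Y}_1$ given $\mathcal{F}_1$. The increment $\imath_{1+\eta}-\imath_1$ is the log-ratio of the $\Nor(\eta\w,\eta\mathbf{I})$ density to $f$, evaluated at $U$. Apply~\eqref{eq:LR} with $g$ the $\Nor(\eta\what_1,\eta\mathbf{I})$ density. With probability at least $1-e^{-\sqrt N}$,
\[
\imath_{1+\eta}-\imath_1\le\frac\eta2\|\w-\what_1\|^2+\langle\w-\what_1,\B_{1+\eta}-\B_1\rangle+\sqrt N .
\]
The inner product is $O(\sqrt N)$ in every $L^p$. Thus $\|\w-\what_1\|^2/N\succeq2[\I(1+\eta)-\I(1)]/\eta$. As $\eta$ is arbitrary,
\begin{equation}
\|\w-\what_1\|^2/N\succeq m .
\label{eq:low}
\end{equation}

{\bf Upper bound on the squared error:} By It\^o's formula, the logarithm in the definition of $\imath_t$ has differential $\langle\what_t,d\mathbf{Y}_t\rangle-\frac12\|\what_t\|^2dt$. This gives the pathwise identity (cf.~\cite{VW})
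\[
\imath_1-\imath_{1-\eta}=\frac12\int_{1-\eta}^1\|\w-\what_t\|^2dt+\int_{1-\eta}^1\langle\w-\what_t,d\B_t\rangle .
\]
The stochastic integral is $O(\sqrt N)$ in every $L^p$, by the Burkholder--Davis--Gundy inequality. By convexity, the $\mathcal{F}_1$-measurable vector $\overline\w=\eta^{-1}\int_{1-\eta}^1\what_t\,dt$ satisfies
\[
\|\w-\overline\w\|^2/N\preceq m_\eta:=2[\I(1)-\I(1-\eta)]/\eta .
\]
Combining this with~\eqref{eq:low}, we get
\[
\frac{\|\what_1-\overline\w\|^2}N=E\Big[\frac{\|\w-\overline\w\|^2-\|\w-\what_1\|^2}N\,\Big|\,\mathcal{F}_1\Big]\preceq m_\eta-m .
\]
Therefore $\|\w-\what_1\|/\sqrt N\preceq\sqrt{m_\eta}+\sqrt{m_\eta-m}$. Since $m_\eta\downarrow m$ as $\eta\downarrow0$, we conclude that $\|\w-\what_1\|^2/N\simeq m$.

{\bf The residual:} We have $\h-\z=\w-\what_1$ and $\|\z\|^2/N\simeq\beta$. The lemma now follows from the identities
\[
\|\h\|^2=E\big[\|\z\|^2-\|\h-\z\|^2\mid\mathcal{F}_1\big],\qquad 2\langle\h,\z\rangle=\|\h\|^2+\|\z\|^2-\|\h-\z\|^2 .
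\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:info}}
\label{sec:pfL3}
Fix $t>0$. In this subsection $\y=\sqrt t\,\Ph\x+\z$, a channel whose information density has the law of $\imath_t$.

{\bf Replica formula:} Define
\[
\Psi_t(\tau)=I_P\Big(\frac{\beta t}{1+t\tau}\Big)+\frac\beta2\Big[\ln(1+t\tau)-\frac{t\tau}{1+t\tau}\Big],\qquad\I(t)=\min_{\tau\ge0}\Psi_t(\tau).
\]
The derivative $2I_P'(s)$ equals the minimum mean squared error $\mathrm{mmse}_P(s)$ of the scalar channel~\cite{GSV}. Hence
\[
\partial_\tau\Psi_t(\tau)=\frac{\beta t^2}{2(1+t\tau)^2}\Big[\tau-\mathrm{mmse}_P\Big(\frac{\beta t}{1+t\tau}\Big)\Big].
\]
Every minimizer is therefore a critical point in $(0,\mathrm{Var}(x_1)]$, and at a critical point $\partial_t\Psi_t(\tau)=\beta\tau/(2(1+t\tau))$.

We use the following case of~\cite[Theorem 1]{BKMMZ}. {\em Suppose that $P$ has a finite third moment and at least two support points, that $\mathbf{G}\in\mathbb{R}^{M\times N}$ has i.i.d.\ $\Nor(0,1/N)$ entries, and that $M/N\to\beta$. Then $N^{-1}I(\x;\sqrt t\,\mathbf{G}\x+\z\mid\mathbf{G})\to\I(t)$.}

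Mutual information is concave in $t$, so $\I$ is concave. If the minimizer is unique, the envelope theorem shows that $\I$ is differentiable at $t$. At $t=1$ this gives $2\I'(1)=\beta\tau_*/(1+\tau_*)=\beta-\lambda$. Conversely, where $\I$ is differentiable, every minimizer satisfies $\beta\tau/(1+t\tau)=2\I'(t)$, so the minimizer is unique. A concave function is differentiable outside a countable set. Taking $t=\sigma_z^{-2}$ proves the claim made after~\eqref{eq:Psi}.

{\bf The mean:} For a deterministic $M\times N$ matrix $\mathbf{A}$, the mutual information is
\[
F(\mathbf{A})=-\frac M2-E\ln\int e^{H}P^{\otimes N}(d\x'),\qquad H=-\frac{\|\z'\|^2}2,\quad\z'=\z+\sqrt t\,\mathbf{A}(\x-\x').
\]
Differentiating in $A_{ji}$ gives $\partial H=-\sqrt t(x_i-x_i')z_j'$, $\partial^2H=-t(x_i-x_i')^2$, and $\partial^3H=0$. The third derivative of the logarithm is the third central moment of $\partial H$ plus $3\,\mathrm{Cov}(\partial H,\partial^2H)$, both taken with $\x'$ drawn from the posterior. For such a draw, $(\x',\z')$ has the same unconditional law as $(\x,\z)$. H\"older's inequality then gives $|\partial^3F|\le C$, uniformly in $\mathbf{A}$.

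As in~\cite{KM}, replace the entries of the full matrix in~\eqref{eq:LM} by those of $\mathbf{G}$, one at a time. The first two moments agree. By Taylor's theorem, the expected value of $F$ changes by at most
\[
CMN\big(E|\Phi_{11}|^3+N^{-3/2}\big)=O(N/\sqrt\Gamma)=o(N).
\]
Removing a set $S$ of $N-n$ columns lowers the mutual information by
\[
I(\x_S;\y\mid\Ph)\le I(\x_S;\y\mid\Ph,\x_{S^c})\le\frac t2E\|\Ph_S\x_S\|^2=O(N-n)=o(N),
\]
where these quantities refer to the full system. Thus $E[\imath_t]/N\to\I(t)$ for the reduced system.

{\bf Concentration:} Let $V=\ln f(\y)$, where $f$ is the density of $\y$ given $\Ph$. Up to a constant, $\imath_t=-\|\z\|^2/2-V$. It suffices to prove that $\|V-EV\|_{L^p}=O(\sqrt N)$ for every $p\ge2$.

The variable $V$ is a function of $M+n$ independent inputs: the $M$ pairs (row $j$ of $\Ph$, $z_j$) and the $n$ entries $x_i$. For each input we find a variable $V'$ that does not depend on it and satisfies $\|V-V'\|_{L^p}\le C_p$. The differences $D_l$ of the Doob martingale of $V$ are then bounded in $L^p$. Burkholder's and Minkowski's inequalities give $\|V-EV\|_{L^p}^2\le C_p\sum_l\|D_l\|_{L^p}^2=O(N)$, as required.

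For row $j$, let $V'$ be the log-density of the other outputs given $\Ph$. Then $V-V'$ is the conditional log-density of $y_j$ given the other outputs and $\Ph$. It is at most $0$, because the noise density is at most $1$. By~\eqref{eq:LR} with $g=\varphi_1$, it is at least $\ln\varphi_1(y_j)-s$ except with probability $e^{-s}$. It is therefore bounded in $L^p$.

For the entry $x_i$, let $\y'=\y-\sqrt t\,x_i\ph_i$, let $f_0$ be its density given $\Ph$, and put $V'=\ln f_0(\y')$. We apply~\eqref{eq:LR} to $\y$ twice, first given $(\Ph,x_i)$ and then given $\Ph$. This gives
\[
\Pr(V-V'>s)\le e^{-s},\qquad\Pr(\ln f_0(\y)-V>s)\le e^{-s}.
\]
For a fixed vector $\bu$, we have $f_0(\y'+\bu)/f_0(\y')=E[e^{-\langle\bu,\z\rangle-\|\bu\|^2/2}\mid\y',\Ph]$. Hence, by Jensen's inequality,
\[
V'-\ln f_0(\y)\le\sqrt t\,x_iE[\langle\ph_i,\z\rangle\mid\y',\Ph]+\frac t2x_i^2\|\ph_i\|^2 .
\]
The right side is bounded in $L^p$. The last three inequalities bound $V-V'$ from both sides in $L^p$, and the lemma follows. \hfill$\square$

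\section{Conclusion}
\label{sec:concl}
For a Gaussian mixture with a unique widest component, the mean $\ell_\infty$-norm error of the Wiener filter in parallel channels exceeds the minimum by a polynomially small amount, which we determined up to constant factors. First-order optimality holds for every source with Gaussian tails. It also survives random linear mixing when the rows have many more than $\ln N$ nonzeros, whereas with $o(\ln N)$ nonzeros per row the measurements do not reduce the error to first order.

Several questions about linear mixing systems remain open. The statistic~\eqref{eq:q} involves posterior means, and we do not claim that it can be computed efficiently. We have not treated non-Gaussian output channels, or the countably many noise levels at which~\eqref{eq:Psi} has several global minimizers. Finally, we have not determined the constant in $R_N$ when $\Gamma$ is a fixed multiple of $\ln N$.

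\end{document}
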